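# Reset-induced shear and the reliability of noisy resonate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron is reliable if repeated presentations of a fluctuating input evoke the same spike times. In smooth oscillators, shear can destroy reliability by creating chaos. The resonate-and-fire neuron has linear, contracting subthreshold dynamics, but Chartrand, Goldman and Lewis found that its reset creates an effective shear. We ask whether this shear can also create chaos, for the model with a soft reset to a voltage below threshold. For an explicit family of weakly damped neurons with white noise in the adaptation variable, we prove that it can. We determine the Lyapunov exponent to leading order as the damping $\lambda$ tends to zero. It changes sign at a noise amplitude of order $\lambda^{3/2}$, with a constant given by the phase response curve. White noise in the input current has the opposite effect. At every positive amplitude it makes the exponent exactly $-\lambda$, and the spike trains from any two initial states almost surely merge exponentially fast. This second result holds for every finite network of identical cells with a nonnegative adaptation increment and symmetric subthreshold electrical coupling. The chaos created by the reset is therefore abolished by arbitrarily weak white current noise.

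## 1 Introduction

Cortical neurons can reproduce their spike times with great precision when the same fluctuating current is injected repeatedly [15]. This reliability limits what a code based on spike timing can convey, and it is shared by many model neurons [4]. For a smooth limit cycle, phase reduction predicts that weak noise draws nearby trajectories together [19]. The prediction can fail in the presence of *shear*, a dependence of the rotation speed on the displacement from the cycle. Noise displaces neighboring trajectories by different amounts, shear turns this into a difference of timing, and the outcome can be a positive Lyapunov exponent [14]. Networks of smooth neural oscillators can be unreliable as well [13].

Hybrid neuron models replace the spike by a threshold and a reset. In the resonate-and-fire model [12], the motion between spikes is a damped linear rotation, which has no shear. Chartrand, Goldman and Lewis [5] observed that the reset nevertheless tilts the isochrons as shear does in the Stuart–Landau oscillator. They named the effect *reset-induced shear* and studied its influence on phase locking. Our goal is to find out how far the analogy extends: **can reset-induced shear produce shear-induced chaos?**

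Chaos caused by shear and white noise has been proved for several smooth systems. These include perturbed Hamiltonian flows [3], a limit cycle on a cylinder [7], and the Hopf normal form, treated by Chemnitz and Engel [6] and by Baxendale [2]. The last two papers are the closest precedents for our first result, and the same limiting function appears in them. Their theorems do not apply to a hybrid neuron, whose flow is discontinuous and whose linearization is unbounded near grazing of the threshold. Lyapunov exponents of hybrid neurons have been computed numerically [20], but we know of no earlier proof of a shear-induced transition to chaos in a noisy one.

Linearizing a hybrid model requires a *saltation matrix* at each reset [17]. Holberg and Salvi [10] justified this rule for stochastic models when the noise is tangent to the threshold. Adaptation noise satisfies this condition, and white current noise does not. Taillefumier and Magnasco [18] showed that the roughness of a frozen input strongly affects spike timing in the leaky integrate-and-fire model. Here roughness will decide whether the shear can act at all.

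Section 2 introduces the model and our notion of reliability. Section 3 constructs a family of spiking cycles with strong reset-induced shear. In Section 4 we prove that adaptation noise makes this family chaotic above a sharp asymptotic threshold (Theorem 1). In Section 5 we prove that white current noise makes the model reliable from all initial states, including in electrically coupled networks (Theorem 2). Supporting estimates are in the Appendix.

## 2 Resonate-and-fire model with noise

### 2.1 Soft reset, coupling, and input

We use the soft reset model of [5], with unit frequency, threshold $v_T=0$ and damping $\lambda>0$. When $v_i$ reaches threshold it is reset to $v_R=-\ell$, and $w_i$ increases by $\Delta w$. **Throughout, $\ell>0$ and $\Delta w\ge0$.** With $N_i(t)$ counting the spikes of cell $i=1,\dots,n$, the model is

$$
\begin{aligned}
dv_i&=\Big[-\lambda(v_i-v_{eq})-w_i+\sum_jk_{ij}(v_j-v_i)\Big]dt+\sigma_v\,dW_i-\ell\,dN_i,\\
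dw_i&=\big[(v_i-v_{eq})-\lambda w_i\big]dt+\sigma_w\,d\widetilde W_i+\Delta w\,dN_i .
\end{aligned}\tag{2.1}
$$

Initial voltages are below threshold, and $k_{ij}=k_{ji}\ge0$. Only subthreshold voltage is transmitted, which is the case $M=0$ of [5]. Each pair $(W_i,\widetilde W_i)$ is a standard planar Brownian motion. The pairs are either independent or all the same.

Adaptation noise can also be read as a filtered input. Subtracting the solution of $dz=-\lambda z\,dt+\sigma_w\,d\widetilde W$ from $w$ gives a neuron with noiseless adaptation that receives the Ornstein–Uhlenbeck current $-z$.

Write $X$ for the full state and $f(X)=A(X-x_{eq})$ for the drift. The resets contribute $J\,dN$, where $J$ is a constant matrix. For one cell, $J=(-\ell,\Delta w)^T$. Since $\langle x,Ax\rangle\le-\lambda|x|^2$,

$$\|e^{At}\|= e^{-\lambda t}\qquad(t\ge0),\tag{2.2}$$

the norm being attained on perturbations that are equal in all cells.

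### 2.2 Reliability of hybrid models

We measure reliability in two ways. The first is the exponential growth rate of an infinitesimal perturbation $\xi(t)=\partial_xX(t)\,\xi(0)$, where $x=X(0)$ and the noise is held fixed.

The second compares two solutions $X,X'$ driven by the same noise. One may fire extra spikes at first, so we allow an offset $m\in\mathbb Z^n$. We say that the spike trains **merge at rate $a>0$** if, for some $m$,

$$\operatorname{Leb}\{r\ge t:\ N'(r)-N(r)\ne m\}=O(e^{-at}).\tag{2.3}$$

The time between spike $k$ of cell $i$ in $X$ and spike $k+m_i$ in $X'$ is then exponentially small. We call the interval between these spikes a *window*. The corrected difference $D=X-X'+J(N'-N-m)$ is continuous and satisfies

$$\dot D=AD-AJ(N'-N-m).\tag{2.4}$$

Thus only the windows can oppose the contraction (2.2).

The following facts are proved in Appendix A.1.

**Lemma 1.**

(a) *Spikes do not accumulate, and*
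$$\mathbb E|X(t)-x_{eq}|^2\le2e^{-\lambda t}|x-x_{eq}|^2+C_1.$$
*The same constant $C_1$ works when $v_{eq}$ is lowered.*

(b) *As $L\to\infty$, the probability that*
$$|X(t)|+|f(X(t))|+\sum_iN_i(t)\le L(1+t)^3\quad\text{for all }t\ge0\tag{2.5}$$
*tends to one, uniformly for $x$ in bounded sets.*

(c) *If $n=1$, $\sigma_v^2+\sigma_w^2>0$ and $x\ne x'$, then almost surely $X(t)\ne X'(t)$ for all $t$.*

## 3 Reset-induced shear at weak damping

### 3.1 A family of spiking limit cycles

In Sections 3 and 4 we consider one cell with $\sigma_v=0$, and write $\sigma=\sigma_w$. Put $\varepsilon=2\lambda$ and $\omega_0^2=1+\lambda^2$. We fix a drive parameter $c\ge10$, take $\varepsilon$ small, and set

$$v_R=-2,\qquad\Delta w=\varepsilon,\qquad v_{eq}=-1+\varepsilon c/\omega_0^2 .\tag{3.1}$$

The first condition only fixes the unit of voltage. The second makes the slope $s=\dot v=-\lambda(v-v_{eq})-w$ continuous across the reset. With $y=v+1$ and $B=-\widetilde W$, the model becomes

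$$dy=s\,dt,\qquad ds=F\,dt+\sigma\,dB,\qquad F=\varepsilon(c-s)-\omega_0^2y,\tag{3.2}$$

with reset $(1,s)\mapsto(-1,s)$. The amplitude $R=(s^2+\omega_0^2y^2)^{1/2}$ is continuous across resets, and

$$dR=\Big[\varepsilon\frac{s(c-s)}R+\frac{\sigma^2\omega_0^2y^2}{2R^3}\Big]dt+\sigma\frac sR\,dB.\tag{3.3}$$

Regular spiking takes place in the regions

$$\mathcal G_r=\{-1\le y<1,\ s>0,\ R\ge r\}.$$

On $\mathcal G_2$ we have $s=(R^2-\omega_0^2y^2)^{1/2}\ge R/2$, and a trajectory can leave only through $R=2$. For a function $h(y,R)$ on this region, define its average over a passage from reset to threshold by

$$\langle h\rangle(R)=\int_{-1}^1\frac hs\,dy\Big/\int_{-1}^1\frac{dy}s .$$

The averaged drift of $R$ is $\varepsilon\mu(R)$, where

$$\mu(R)=\Big\langle\frac{s(c-s)}R\Big\rangle=\frac{\int_{-1}^1(c-s)\,dy}{\int_{-1}^1(R/s)\,dy}.$$

The denominator lies in $[2,4]$, and the derivative of the numerator is at most $-2$. So $\mu$ has a single zero $R_*$, and

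$$(R-R_*)\,\mu(R)\le-\tfrac12(R-R_*)^2.\tag{3.4}$$

Let $\alpha,\beta>0$ be the limits of $\langle s^{-2}\rangle(R_*)$ and $\langle y^2\rangle(R_*)$ as $\varepsilon\to0$.

For $\sigma=0$, the band $c\le R\le(c^2+\omega_0^2)^{1/2}$ in $\mathcal G_2$ is forward invariant by (3.3). Its return map therefore has a fixed point. Equation (3.6) below shows that a cycle of period $T$ has multiplier $e^{-\varepsilon T}\in(0,1)$, so the cycle in this band is stable and unique. Along it, $R$ varies by $O(\varepsilon)$ and has zero net change, which gives $R=R_*+O(\varepsilon)$. Since $v_{eq}<0$, the cycle coexists with a stable rest state.

### 3.2 Linearization and phase response curve

The voltage is continuously differentiable between spikes. Almost surely each spike time $t_k$ has crossing speed $s_k>0$ (Appendix A.4). The implicit function theorem then shows that a perturbation $\xi=(\xi_y,\xi_s)$ shifts $t_k$ by $-\xi_y/s_k$. Since this spike contributes $e^{A(t-t_k)}J$ to the later state, we obtain

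$$\dot\xi_y=\xi_s,\qquad\dot\xi_s=-\varepsilon\xi_s-\omega_0^2\xi_y,\qquad
\xi(t_k^+)=S_k\xi(t_k^-),\quad S_k=\begin{pmatrix}1&0\\2\omega_0^2/s_k&1\end{pmatrix}.\tag{3.5}$$

On $\mathcal G_2$ we separate timing from amplitude by setting

$$p=\xi_y/s,\qquad q=(s\xi_s-F\xi_y)/\varepsilon.$$

Both are continuous across resets, because $F$ jumps by $2\omega_0^2$. With $\nu=\sigma^2/\varepsilon^3$, Itô's formula gives

$$
\begin{aligned}
dp&=\frac{\varepsilon q+\sigma^2p}{s^2}\,dt-\frac{\sigma p}s\,dB,\\
dq&=-\varepsilon q\,dt+\Big[\frac{\sigma q}s+\sqrt{\nu\varepsilon}\,(\varepsilon c-\omega_0^2y)\,p\Big]dB .
\end{aligned}\tag{3.6}
$$

For $\sigma=0$, the asymptotic phase shift is $p(\infty)$. A unit perturbation of $w$ has $p=0$ and $q=-s/\varepsilon$. The $w$-component of the phase response curve (PRC) is therefore

$$Z_w(t)=-s(t)I(t),\qquad I(t)=\int_0^\infty\frac{e^{-\varepsilon r}}{s(t+r)^2}\,dr .$$

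Uniformly along the cycle, $\varepsilon I\to\alpha$. Hence the PRC has size $1/\varepsilon$, although $Z\cdot f=1$. It is almost perpendicular to the cycle, whereas the condition for no shear in [5] is that it be parallel.

Since $\dot I=\varepsilon I-s^{-2}=O(1)$ and $\dot s=-y+O(\varepsilon)$, we also have $\varepsilon\dot Z_w=\alpha y+o(1)$. We measure the noise by the dimensionless number

$$\zeta=\frac{\sigma^2}{\varepsilon}\cdot\frac1T\int_0^T\dot Z_w(t)^2\,dt .\tag{3.7}$$

If $\zeta$ is held fixed as $\varepsilon\to0$, then $\nu\to\zeta/(\alpha^2\beta)$.

## 4 Adaptation noise: transition to chaos

### 4.1 General considerations

The weak-noise formula of [19] predicts the exponent $-\varepsilon\zeta/2$, which is always negative. Averaging (3.6) on the slow time scale $\varepsilon t$ suggests instead the system

$$dp=\alpha q\,dt,\qquad dq=-q\,dt+\alpha^{-1}\sqrt\zeta\,p\,dB.\tag{4.1}$$

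Rescaling $q$ removes $\alpha$. By a formula of Imkeller and Lederer [11], the top Lyapunov exponent of (4.1) is

$$\Psi(\zeta)=\frac12\left(\frac{\int_0^\infty u^{1/2}e^{-(u^3/6-u/2)/\zeta}\,du}{\int_0^\infty u^{-1/2}e^{-(u^3/6-u/2)/\zeta}\,du}-1\right).$$

Engel, Lamb and Rasmussen [7] showed that there is a number $\zeta_*$, numerically about $3.543$, such that $\Psi<0$ on $(0,\zeta_*)$ and $\Psi>0$ on $(\zeta_*,\infty)$. Both facts are stated in this form in [2, §2.2].

**Theorem 1.** *Fix $c\ge10$, $\zeta>0$ and $\eta>0$. Consider the neuron (3.1) with $\sigma_v=0$ and with $\sigma_w$ determined by (3.7). The following hold for all sufficiently small $\lambda$.*

(i) *For every initial state and every $\xi(0)\ne0$, almost surely*
$$\Psi(\zeta)-\eta\le\liminf_{t\to\infty}\frac{\log|\xi(t)|}{2\lambda t}\le\limsup_{t\to\infty}\frac{\log|\xi(t)|}{2\lambda t}\le\Psi(\zeta)+\eta .$$

(ii) *If $\zeta>\zeta_*$, then for any two distinct initial states, almost surely the spike trains do not merge at any positive rate.*

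The transition thus occurs at

$$\sigma_w^2\sim\frac{8\zeta_*}{\alpha^2\beta}\,\lambda^3 .$$

The limit $t\to\infty$ is taken first. The proof must therefore account for the times when the neuron falls to rest or nearly grazes the threshold, where $S_k$ is unbounded.

In this section and Appendices A.2–A.4, constants may depend on $c,\zeta,\eta$ but not on $\varepsilon$. We prove (i) with $4\eta$ in place of $\eta$.

### 4.2 Growth during regular spiking

We combine the rescaling of Pinsky and Wihstutz [16], already built into $q$, with the test function method of [1], which is also used in [2]. Let $\bar{\mathcal L}$ be the generator of (4.1). Appendix A.2 provides a smooth function $G$ on $\mathbb R^2\setminus\{0\}$ with

$$G(rz)=G(z)+\log|r|,\qquad|\bar{\mathcal L}G-\Psi(\zeta)|\le\eta.\tag{4.2}$$

Let $\mathcal L$ be the generator of (3.2) and (3.6) on $\mathcal G_2$. The functions $G_1=q\,\partial_pG$ and $G_2=\frac\nu2p^2\partial_q^2G$ are smooth and homogeneous of degree zero. From (3.6), uniformly on $\mathcal G_2$,

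$$\mathcal LG=\varepsilon\big[s^{-2}G_1-q\,\partial_qG+y^2G_2+O(\varepsilon)\big],\qquad\mathcal LG_j=O(\varepsilon).$$

To remove the dependence on $y$, take $h_1=s^{-2}$, $h_2=y^2$ and $h_3=s(c-s)/R$, and define

$$\chi_j(y,R)=\int_{-1}^y\frac{h_j-\langle h_j\rangle}{s}\,dy'.$$

Each $\chi_j$ vanishes at $y=\pm1$, so it is continuous across resets. It is also a smooth function of $(y,1/R)\in[-1,1]\times[0,\frac12]$, uniformly in $\varepsilon$. For $j=3$ this follows from $h_3=cs/R-R+\omega_0^2y^2/R$, since the term $-R$ cancels against its average. The drift of $R$ is $O(\varepsilon R)$, and hence

$$\mathcal L\chi_j=h_j-\langle h_j\rangle+O(\varepsilon).$$

Put $\widehat G=G-\varepsilon(\chi_1G_1+\chi_2G_2)$ and $d=\min(|R-R_*|,1)$. The covariation of $\chi_j$ and $G_j$ has rate $O(\varepsilon^2)$, so

$$
\begin{aligned}
\mathcal L\widehat G&=\varepsilon\big[\langle s^{-2}\rangle G_1-q\,\partial_qG+\langle y^2\rangle G_2+O(\varepsilon)\big]\\
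&=\varepsilon\big[\bar{\mathcal L}G+O(d)+o(1)\big].
\end{aligned}
$$

The error $O(d)$ is compensated by attraction to the cycle. Let $\rho(R)=(1+(R-R_*)^2)^{1/2}$ and $\widehat\rho=\rho-\varepsilon\chi_3\rho'$. By (3.3) and (3.4),

$$\mathcal L\widehat\rho=\varepsilon[\rho'\mu+O(\varepsilon)]\le\varepsilon\big[-d^2/3+O(\varepsilon)\big].$$

Set $G^\pm=\widehat G\pm K\widehat\rho$. Choosing first $K\ge1$ large and then $\varepsilon$ small, we obtain

$$\mathcal LG^-\ge\varepsilon(\Psi-3\eta),\qquad\mathcal LG^+\le\varepsilon(\Psi+3\eta)\quad\text{on }\mathcal G_2.\tag{4.3}$$

Both functions are continuous across resets, and their martingale parts have bounded integrands.

The linear map $\xi\mapsto(p,q)$ and its inverse have norm at most $CR/\varepsilon$. Since $\rho$ grows linearly in $R$,

$$
\begin{gathered}
G^--C\log\tfrac1\varepsilon\le\log|\xi|\le G^++C\log\tfrac1\varepsilon,\\
\big|G^\pm-\log|\xi|\big|\le C\big(R+\log\tfrac1\varepsilon\big).
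\end{gathered}\tag{4.4}
$$

### 4.3 Contribution of rest and grazing

A *run* begins when the trajectory enters $\mathcal G_3$ and ends when $R$ next equals $2$. A *pause* lasts from the end of one run to the start of the next. Cut each pause into *segments* at its spikes. Let

$$\Gamma=\varepsilon/\sigma^2=1/(\nu\varepsilon^2),\qquad T_0=e^{18\Gamma},\qquad T_1=e^{20\Gamma}.$$

The next lemma is proved in Appendices A.3 and A.4.

**Lemma 2.** *For small $\varepsilon$, the first run begins at an almost surely finite time. The following bounds hold conditionally on the past at the start of the run, pause or segment concerned.*

(a) *A run lasts at least $T_1$ with probability at least $1/2$.*

(b) *The duration of a pause and the value of $R$ at its end have second moments at most $CT_0^2$.*

(c) *A segment ends in a spike of speed at most $\delta$ with probability at most $CT_0\delta$.*

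*Proof of Theorem 1(i).* We use the martingale strong law in the following form. If nonnegative adapted variables $Y_j$ satisfy $\mathbb E[Y_j^2\mid\text{past}]\le b^2$, then almost surely $\limsup j^{-1}(Y_1+\dots+Y_j)\le b$.

Let $P(t)$ count the pauses begun by time $t$. Applying the martingale strong law to the indicators in (a) gives

$$\limsup_{t\to\infty}P(t)/t\le2/T_1.$$

By (3.5), the change of $\log|\xi|$ during any part of a pause is bounded by $C$ times the duration of the pause, plus $\log(1+C/s_k)$ for each of its spikes. By (c), this last cost has conditional second moment at most $C(\log T_0)^2\le C\varepsilon^{-4}$ per segment.

During a pause, $s<3$ whenever $-1\le y<1$. Its spikes are therefore at least $2/3$ apart, and a pause of duration $\tau$ has at most $2+2\tau$ segments.

Now add up the durations of the pauses, their spike costs, and the errors in (4.4) at their endpoints. By (b) and the strong law, the total over the first $j$ pauses is at most $C\varepsilon^{-2}T_0\,j$ for large $j$. The total per unit time is thus asymptotically at most

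$$C\varepsilon^{-2}T_0/T_1=C\varepsilon^{-2}e^{-2\Gamma}=o(\varepsilon).\tag{4.5}$$

If there are only finitely many pauses, their total is finite. The same is true of the time before the first run.

On each run apply Itô's formula to $G^\pm$, and sum over the runs up to time $t$. The summed martingale has bounded integrand, so it is $o(t)$ almost surely. If $t$ lies inside a run, use the first line of (4.4) at time $t$. Equations (4.3)–(4.5) then place the lower and upper limits of $t^{-1}\log|\xi(t)|$ in $[\varepsilon(\Psi-4\eta),\varepsilon(\Psi+4\eta)]$. ∎

### 4.4 Finite perturbations

It remains to pass from the linearization to actual spike trains.

*Proof of Theorem 1(ii).* Decrease $\eta$ so that $\Psi(\zeta)>4\eta$. Both solutions fire infinitely often, by Appendix A.3. Fix an offset $m$ and consider the event that (2.3) holds for some $a>0$. Let window $k$ have length $h_k=|t'_{k+m}-t_k|$ and closing time $\theta_k=\max(t_k,t'_{k+m})$.

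Call a quantity *negligible* if it is $O(e^{-a't_k})$ for some $a'>0$. On the merging event, $h_k$ is negligible. By (2.4) and (2.5), $D(t)$ also decays exponentially.

Almost surely, each of the following grows at most polynomially in $t_k$:

- the index $k$ and the sizes of both solutions, by (2.5);
- the $\frac13$-Hölder constant of $B$ on $[0,t_k+1]$;
- the inverse speed $1/s_k$, since $s_k\ge1$ in runs, while Lemma 2(c) and Borel–Cantelli apply in pauses.

In particular, interspike intervals are bounded below by an inverse polynomial, so late windows are disjoint.

Let $z=X-X'$ just before window $k$ opens. The later copy must travel a distance $|z_y|$ to threshold, and its speed during the window differs negligibly from $s_k$. Hence $t'_{k+m}-t_k$ equals $z_y/s_k$ up to a negligible relative error. It follows that

$$
(X-X')(\theta_k)=e^{Ah_k}z+\big(e^{A(\theta_k-t_k)}-e^{A(\theta_k-t'_{k+m})}\big)J=S_kz+e_k,
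$$

where $|e_k|/|z|$ is negligible. The linearized flow across the window has the same form, and $\|S_k^{-1}\|$ grows at most polynomially. Between windows, the difference obeys the linearized equation exactly. So the linearized flow carries $(X-X')(\theta_{k-1})$ to $(X-X')(\theta_k)$ up to a negligible relative error.

For each fixed large integer $k_0$, define an adapted process $\xi$ on the whole probability space as follows. It starts at time $\theta_{k_0}$ from $X-X'$, which is nonzero by Lemma 1(c), and follows (3.5). At each later $\theta_k$ it is replaced by $X-X'$, provided this changes $\log|\xi|$, and during a run also $G^-$, by at most $k^{-2}$.

These changes are summable, so the lower bound of Section 4.3 applies to this process. Almost surely, then, $|\xi(t)|\to\infty$ for every $k_0$.

On the merging event, however, all replacements are made once $k_0$ is large enough. Indeed, the map $\xi\mapsto(p,q)$ has polynomially bounded condition number, so a negligible relative change of $\xi$ changes $G^-$ negligibly. Then $\xi(\theta_k)=D(\theta_k)\to0$. The merging event therefore has probability zero, for each of the countably many $m$. ∎

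## 5 White current noise: reliability of electrically coupled networks

The shear in (3.5) arises because a voltage difference $\delta$ opens a window of length about $\delta/s$. A Brownian voltage covers the same distance in a time of order $\delta^2$, which should be invisible to the linearization. We now prove this and draw a global conclusion. We return to the general model (2.1), with no assumption that a spiking cycle exists.

**Theorem 2.** *In (2.1), let $\lambda>0$, $v_R<0$, $\Delta w\ge0$ and $\sigma_v>0$. Let $n$, $v_{eq}$, $\sigma_w$ and the weights $k_{ij}=k_{ji}\ge0$ be arbitrary.*

(i) *For every initial state $x$, almost surely $\partial_xX(t)=e^{At}$ at all times other than spike times. In particular, the top Lyapunov exponent is $-\lambda$.*

(ii) *For any two initial states, almost surely the spike trains merge at every rate $a<2\lambda$.*

(iii) *For one cell and distinct initial states, $e^{\lambda t}|D(t)|$ almost surely has a finite positive limit, where $D$ is defined with the offset from (ii).*

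### 5.1 Nearby initial states

**Lemma 3.** *Fix $1<\kappa<2$. There are events $\Omega_L$, defined from $X$ and the noise, whose probabilities tend to one as $L\to\infty$, uniformly for $x$ in bounded sets. There are also constants $\delta_L,C_L>0$ such that on $\Omega_L$, for all $x'$ with $\delta=|x-x'|\le\delta_L$ and with $m=0$,*

$$|D(t)-e^{At}(x-x')|\le C_L\delta^\kappa e^{-\lambda t}\le\tfrac12\delta e^{-\lambda t}\qquad(t\ge0).\tag{5.1}$$

*The windows opening in $[j,j+1)$ have total length at most $C_L(2+j)^{15}(\delta e^{-\lambda j})^\kappa$.*

*Proof.* The unwrapped voltage $\tilde v_i=v_i+\ell N_i$ is continuous. Spike $k$ occurs when it first reaches $\ell_k=(k-1)\ell$. The difference $\tilde v_i-\tilde v_i'$ is a component of $D$.

For each $i$, $k$ and dyadic $b\le1$, let $\tau$ be the first time that $\tilde v_i\ge\ell_k-b$. Let $\theta$ be the further time needed for $\sigma_vW_i$ to rise by $3b$, with $\theta=0$ if $\tau=\infty$. By the strong Markov property and the reflection principle,

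$$\mathbb P(\theta>Lk^4b^\kappa)\le\frac{3\,b^{1-\kappa/2}}{\sigma_v\sqrt L\,k^2}.$$

These probabilities sum to $O(L^{-1/2})$. For $L\ge1$, let $\Omega_L$ be the event that (2.5) holds and that $\theta\le Lk^4b^\kappa$ for all $i,k,b$.

Assume $\delta>0$. Choose dyadic numbers $b_j\in[2\delta e^{-\lambda j},4\delta e^{-\lambda j})$, and put

$$k_j=2L(2+j)^3,\qquad h_j=Lk_j^4b_j^\kappa .$$

Since $\kappa>1$, we can take $\delta_L$ so small that for every $j\ge0$,

$$b_j<\min(\ell,1),\qquad h_j\le1,\qquad L(3+j)^3h_j\le b_j.$$

Let $t_*$ be the first time that $|D(t)|=2\delta e^{-\lambda t}$. Suppose window $(i,k)$ opens at a time $t\in[j,j+1)$ with $t<t_*$. Then $\tilde v_i(t)\ge\ell_k-b_j$. This implies $k\le N_i(t)+1\le k_j$, and the times associated with $b=b_j$ satisfy $\tau\le t$ and $\theta\le h_j$.

Over $[\tau,\tau+\theta]$ the noise raises $\tilde v_i$ by $3b_j$, while the drift changes it by at most $b_j$. Hence

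$$\tilde v_i(\tau+\theta)\ge\ell_k+b_j .$$

Because $\tilde v_i\le\ell_k$ up to time $t$, we have $t<\tau+\theta\le t+h_j$. If $\tau+\theta\le t_*$, then $\tilde v_i'(\tau+\theta)\ge\ell_k$ as well, and the window has closed. In either case, the part of the window before $t_*$ has length at most $h_j$.

At most $nk_j$ windows open in $[j,j+1)$ before $t_*$. By (2.2) and (2.4), for $t\le t_*$,

$$e^{\lambda t}|D(t)-e^{At}D(0)|\le C\int_0^{t_*}e^{\lambda r}|N'-N|\,dr\le C\sum_je^{\lambda(j+2)}nk_jh_j\le C_L\delta^\kappa.\tag{5.2}$$

Decrease $\delta_L$ until the right side is at most $\delta/2$. Then $t_*=\infty$, and both claims follow. ∎

*Proof of Theorem 2(i).* Almost surely some $\Omega_L$ occurs. Every window then has length $O(\delta^\kappa)$ and has a spike of $X$ as an endpoint. If $t$ is not a spike time of $X$, it follows that $D(t)=X(t)-X'(t)$ for small $\delta$. The derivative is given by (5.1). ∎

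### 5.2 Arbitrary initial states

Passing from local contraction to global synchronization by means of recurrence and a special input is a known strategy for smooth systems [8]. Here the special input is a long hyperpolarizing current.

*Proof of Theorem 2(ii) and (iii).* Fix $\kappa\in(1,2)$. Sample the pair $(X,X')$ at multiples of a time $t$ with $2e^{-\lambda t}\le\frac12$. By Lemma 1(a) and Foster's criterion [9], the sampled pair returns infinitely often to a bounded set $\mathcal K$. We show that merging has probability bounded below from $\mathcal K$.

Adding the constant current $-(\lambda+\lambda^{-1})h$ to every cell moves its equilibrium to $(v_{eq}-h,-h/\lambda)$. The soft reset commutes with translation of $w$, so the result is the original model with $v_{eq}$ lowered by $h$. Lemma 1(a) holds for it with the same $C_1$.

Put $r_0^2=4C_1+2$. Choose $h$ so large that the closed ball $\mathcal B$ of radius $r_0+1$ about the new equilibrium lies below all thresholds. Choose $L$ so that $\mathbb P(\Omega_L)\ge\frac12$ for the original model started anywhere in $\mathcal B$.

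With the added current, there is a time $t_0$, uniform over $\mathcal K$, at which both solutions are within $r_0$ of the new equilibrium with probability at least $\frac12$. Choose $t_1$ with $2r_0e^{-\lambda t_1}\le\delta_L$. With a fixed positive probability, the response of the linear system to the noise after $t_0$ stays in the unit ball for a further time $t_1$. Neither solution fires during that time, and they finish in $\mathcal B$ at distance at most $\delta_L$.

Since $\sigma_v>0$, the added current is a constant drift of the $W_i$. By Girsanov's theorem it corresponds, on $[0,t_0+t_1]$, to a measure $\mathbb Q$ whose density has a fixed finite second moment. The event $E$ just described therefore satisfies

$$\mathbb P(E)\ge\frac{\mathbb Q(E)^2}{\mathbb E[(d\mathbb Q/d\mathbb P)^2]}\ge p_0>0$$

uniformly over $\mathcal K$.

Now apply Lemma 3 at time $t_0+t_1$, taking $m$ to be the value of $N'-N$ at that time. With probability at least $p_0/2$ in all, the spike trains merge at every rate below $\kappa\lambda$.

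For one cell, $\|e^{-Ar}\|=e^{\lambda r}$. On the same event, (2.4) and (5.2) show that $e^{-At}D(t)$ converges, with time measured from the restart. Its limit lies within $|D(0)|/2$ of $D(0)$, and $D(0)\ne0$ by Lemma 1(c). This gives the conclusion of (iii) on that event.

These conclusions are unchanged by a shift of time, and their conditional probability is at least $p_0/2$ at every return to $\mathcal K$. Lévy's zero–one law shows that they hold almost surely. Finally, let $\kappa\uparrow2$ along a sequence. ∎

## 6 Discussion

### 6.1 Comparison of reset-induced and smooth shear

For the family (3.1) with adaptation noise, the analogy proposed in [5] is quantitatively correct. The reset produces chaos governed by the same function $\Psi$ as the Hopf normal form [2, 6], although the flow between spikes contracts every distance. To leading order in the damping, the criterion is

$$\sigma_w^2\cdot\frac1T\int_0^T\dot Z_w^2\,dt\;>\;\zeta_*\cdot2\lambda .$$

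It involves only the PRC and the contraction rate $2\lambda$ of the cycle. In the phase model, increasing the left side always improves reliability. In the full model, increasing it past this threshold produces chaos.

The analogy fails for white current noise. The neurons (3.1) satisfy the hypotheses of Theorem 2 as soon as $\sigma_v>0$. For $\zeta>\zeta_*$ and small $\lambda$, their growth rate is thus positive at $\sigma_v=0$ and equals $-\lambda$ for every $\sigma_v>0$. At the same point, the probability of exponential merging jumps from zero to one.

### 6.2 Reliability of hybrid model neurons

White noise is a common idealization of synaptic input, and a sharp threshold is a common idealization of spike initiation. Theorem 2 shows that in the model (2.1) the two together force reliability, whatever the shear or the coupling graph. Reliability found under these idealizations need not persist for filtered input, since Theorem 1 can be read as a statement about an Ornstein–Uhlenbeck current.

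Our results have several limits. Theorem 1 is asymptotic in $\lambda$ and gives no numerical range of validity. The condition $c\ge10$ makes spiking much longer-lived than rest, and has not been optimized. Theorem 2 concerns eventual behavior, and our bound on the wait before merging is very poor when $\sigma_v$ is small. We have not treated the hard reset, the plateau regime $v_R>0$, or the transmission of spikes through the electrical synapse.

## Appendix

### A.1 Moment bounds (Lemma 1)

Write $u_i=v_i-v_{eq}$ and $U=X-x_{eq}$. Let $\psi$ be a smooth nondecreasing function with $\psi=0$ on $(-\infty,-\ell]$ and $\psi(0)=1$. Let $g(w)=C_0(1+\log(1+e^w))$, and define

$$V=|U|^2+\sum_i\psi(v_i)g(w_i).$$

A spike of cell $i$ changes $V$ by

$$\ell^2+2\ell v_{eq}+2w_i\Delta w+(\Delta w)^2-g(w_i).$$

Since $\Delta w\ge0$, this is nonpositive for large $C_0$, and it remains so when $v_{eq}$ is lowered.

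Where $\psi'(v_i)\ne0$ we have $v_j-v_i\le\ell$ and $-u_i\le\max(v_{eq},0)+\ell$. Moreover, $-wg(w)\le C|w|$, and $g'$ and $g''$ are bounded. The generator between spikes therefore satisfies

$$\mathcal LV\le-2\lambda|U|^2+C(1+|U|)\le-\lambda V+C .$$

Also $|U|^2\le V\le2|U|^2+C$. These constants depend on $v_{eq}$ only through an upper bound for it.

Up to any accumulation time of spikes, the supermartingale inequality gives

$$\mathbb P\Big(\sup_{r\le t}V(X(r))\ge b\Big)\le\frac{V(x)+Ct}b.\tag{A.1}$$

Integrating the voltage equation gives

$$\ell N_i(t)=v_i(0)-v_i(t)+\int_0^tf_{v_i}(X)\,dr+\sigma_vW_i(t).\tag{A.2}$$

Together these exclude accumulation. The bound on $\mathcal LV$ then proves (a). For (b), sum (A.1) over $t=j\ge1$ with $b=Lj^4$, and use (A.2) and the finiteness of $\sup_t|W_i(t)|/(1+t)$.

For (c), the difference $X-X'$ evolves by $e^{At}$ between spikes and is unchanged by simultaneous spikes. It can first vanish only if one copy fires at an instant when $|X-X'|=|J|$. The norm strictly decreases between spikes. So there is at most one such instant, and it is determined at the preceding spike of either copy, or at time zero. At any prescribed later time, the voltage of the linear system has a Gaussian density. A spike at that instant has probability zero. ∎

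### A.2 The test function $G$

The direction of a solution of (4.1) is a Feller diffusion on the projective line. Its slope $z=q/p$ satisfies

$$dz=-(z+\alpha z^2)\,dt+\alpha^{-1}\sqrt\zeta\,dB,$$

and reaches $-\infty$ in finite time almost surely, by Feller's test. Every trajectory thus visits the direction $p=0$, so the invariant probability is unique.

The function $\bar{\mathcal L}\log|\cdot|$ is smooth on the projective line. By the Furstenberg–Khasminskii formula, its mean under the invariant probability is $\Psi(\zeta)$. By uniqueness and compactness, its expected time averages converge to $\Psi(\zeta)$ uniformly in the initial direction.

Let $\Phi_r$ be the fundamental matrix of (4.1), and put

$$G(z)=\frac1t\int_0^t\mathbb E\log|\Phi_rz|\,dr\qquad(z\in\mathbb R^2\setminus\{0\}).$$

This function is smooth because $\Phi_r$ and $\Phi_r^{-1}$ have moments of all orders. Moreover,

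$$\bar{\mathcal L}G(z)=t^{-1}\big(\mathbb E\log|\Phi_tz|-\log|z|\big)$$

is the expected time average just described. Taking $t$ large gives (4.2). ∎

### A.3 Durations of runs and pauses (Lemma 2(a), (b))

*Runs.* Let $\varphi=e^{-c\Gamma R}$. On $\mathcal G_2$, equation (3.3) and $\Gamma\sigma^2=\varepsilon$ give

$$\mathcal L\varphi\le c\Gamma\varepsilon\,\varphi\,\frac sR\Big(s-\frac c2\Big)\le c^2\Gamma e^{-c^2\Gamma/2}.$$

The last step uses that the middle expression is nonpositive unless $R>c/2$. A run starts at $R\ge3$ and ends at $R=2$. By optional stopping, it ends before $T_1$ with probability at most

$$e^{2c\Gamma}\big(e^{-3c\Gamma}+T_1c^2\Gamma e^{-c^2\Gamma/2}\big).$$

This tends to zero, because $c^2/2-2c\ge30$.

*Pauses.* Let $E=s^2+\omega_0^2(v-v_{eq})^2$. Between spikes,

$$dE=(\sigma^2-2\varepsilon s^2)\,dt+2\sigma s\,dB,\qquad\mathcal Le^{\Gamma E}=\varepsilon e^{\Gamma E}\ge\varepsilon .$$

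At a spike, $E$ increases by $4\varepsilon c\le1$. By optional stopping, the mean time to reach $E\ge16$ is at most $e^{17\Gamma}/\varepsilon$.

Start from any state with $E\ge16$ and ignore the reset. With probability $1-o(1)$, uniformly in the state, the solution of (3.2) on $[0,7]$ is a unit-speed rotation up to relative error $o(1)$. It then keeps $R>3$ and reaches $y=1$. So the neuron fires, and just before firing it lies in $\mathcal G_3$.

From every state, therefore, the neuron both enters $\mathcal G_3$ and fires within time $T_0$ with probability at least $\frac12$. By the Markov property, both waiting times have mean at most $CT_0$ and second moment at most $CT_0^2$.

Finally, $R^2$ is continuous and has drift $2\varepsilon s(c-s)+\sigma^2\le1$. Its mean at the end of a pause is at most $4+CT_0$. ∎

### A.4 Slow threshold crossings (Lemma 2(c))

We may assume $\delta\le\frac12$. A segment starts either at a reset with $0\le s\le3$, or at a point with $R=2$ and $s\ge1$. These states form a bounded set at distance at least $\frac12$ from $\{1\}\times[0,\frac12]$.

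Let $Y$ be the solution of (3.2) without reset from such a state, and let $\tau$ be its first passage to $y=1$. A second moment bound on the displacement of $Y$, together with Appendix A.3, gives

$$\mathbb P(\tau<\delta,\ s_\tau\le\delta)\le C\delta,\qquad\mathbb P(\tau>1/\delta)\le CT_0\delta.$$

Suppose now that $\delta\le\tau\le1/\delta$ and $s_\tau\le\delta$. For a suitable constant $C$, with conditional probability at least $\frac12$ the process $Y$ spends the next $\delta^2$ units of time in the box

$$|y-1|\le C\delta^3,\qquad|s|\le C\delta.$$

This box has area $O(\delta^4)$. The covariance of $Y(t)$ increases with $t$ and has determinant at least $\sigma^4\min(t,1)^4/C$. Its density is therefore at most $C\sigma^{-2}\max(t^{-2},1)$. Bounding the expected time in the box gives

$$\frac{\delta^2}2\,\mathbb P(\delta\le\tau\le1/\delta,\ s_\tau\le\delta)\le\frac{C\delta^4}{\sigma^2}\int_\delta^{2/\delta}\max(t^{-2},1)\,dt\le\frac{C\delta^3}{\sigma^2}.$$

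Since $\sigma^{-2}\le T_0$, we conclude that $\mathbb P(s_\tau\le\delta)\le CT_0\delta$.

The same argument applies from any fixed subthreshold state, with a constant depending on that state. In particular, almost surely no spike has zero crossing speed. ∎
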